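# The Rate–Memory Tradeoff of Distributed Hypothesis Testing Under Finite-State Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A node observes i.i.d. data and reports to a fusion center, which runs a binary test with vanishing type-I error. The messages may carry $R$ nats of entropy per sample under the null hypothesis. İnan, Kayaalp, Sayed and Telatar found the best type-II exponent for a memoryless node. We give the node $M$ memory states, with update rules that may vary in time, and study the gap between the best exponent and Stein's exponent. Suppose that, under the null, the log-likelihood ratio has a density, finite differential entropy and a finite exponential moment. We determine the gap up to constant factors for all $M\ge1$ and $R>0$. It has order $M^{-2}(e^{2R}-1)^{-1}$ for $R\ge M^{-4/3}$. Below this rate it has order $\min\{1,((1+\lambda)/M)^{2/3}\}$, where $\lambda=\log(1/(RM^{4/3}))$. We also find the exact leading constant as $R\to\infty$, and as $\lambda\to\infty$ with $\lambda/M\to0$.

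## I. INTRODUCTION

A sensor that monitors a system for a rare fault is usually short of both bandwidth and storage. To some extent one can replace the other, since evidence that is not transmitted can be kept for later. We ask how much of each is needed to detect almost as well as an observer of the raw data.

The information-theoretic study of testing under rate constraints goes back to Ahlswede and Csiszár [3]. It includes expected-rate constraints [4] and, recently, stringent constraints on channel resources [5]. The encoders in these works may store a whole block. İnan, Kayaalp, Sayed and Telatar [1], [2] treated the other extreme, where each log-likelihood ratio (LLR) is quantized separately and the center adds the resulting scores. Their main theorem expresses the best exponent as a concave envelope. They locate this curve at high rates to within 1.047 bits. The extended version [2] also treats blocks of stored samples, without counting the bits needed to store them. High-rate quantizers for detection with a fixed number of levels are analyzed in [6], [7].

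Memory has been studied along a separate line. Finite-state tests originate with Cover [8] and Hellman and Cover [9]; see [10] for a survey, [11] for a recent adversarial version, and [12] for tandem networks. There the decision is read from the state, and no stream of messages leaves the device. In level-triggered sampling [13], [14], a node accumulates its LLR and transmits occasionally, but the accumulator is a real number.

We charge for both resources. (i) We extend the main theorem of [1] to a bound for $M$-state nodes. For $M=1$ it shows that randomization, feedback and arbitrary fusion rules bring no gain. (ii) Under a regularity condition on the LLR (Assumption 1), we determine the gap to Stein's exponent up to constant factors at every rate and memory size. Its behavior changes at $R\asymp M^{-4/3}$. (iii) Under the same condition, we obtain the exact leading constant in a high-rate and a low-rate regime.

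The high-rate converse is deduced from classical quantization theory [15]–[17], and the absence of a gain from feedback has precedents in fixed-rate detection [18]. The main new ingredients are the two low-rate converses.

*Notation:* Logarithms are natural, $S^t=(S_1,\dots,S_t)$, and $\varphi(z)=e^z-z-1$. Expectations and entropies refer to the null hypothesis unless marked otherwise. Positive constants $c,C$ depend only on the law of the LLR and on any subscripts, and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. PROBLEM FORMULATION

We consider one node until Section VI. It observes i.i.d. samples $X_1,X_2,\dots$, with law $P$ under $\mathcal H_0$ and $Q$ under $\mathcal H_1$. We assume $P\ll Q$ and $D:=D(P\|Q)<\infty$. The LLR is $L_t=\log\frac{dP}{dQ}(X_t)$, and $L$ denotes a generic copy.

An *$M$-state node* has a state $W_t$ in a set of size $M$, with $W_0$ fixed. At time $t$ it draws a message $S_t$ from a countable set, together with its new state $W_t$. The kernel it uses may depend on $t$, $X_t$, $W_{t-1}$ and $S^{t-1}$. The center applies any test to $S^t$, with type-I error $\alpha_t$ and type-II error $\beta_t$.

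Our converses hold in this generality. Our constructions are *summing schemes*, which keep the restrictions of [1] apart from the state:

- $(S_t,W_t)$ is a deterministic, finitely valued function of $(L_t,W_{t-1})$ for each $t$;
- $\sum_{\tau\le t}H(S_\tau)\le tR$ for every $t$;
- the center accepts $\mathcal H_0$ when $\sum_{\tau\le t}S_\tau$ reaches a threshold.

If $L_t=-\infty$, such a node sends the score $-\infty$. This event has probability zero under $\mathcal H_0$.

**Remark 1.** As with the quantizers $f_t$ of [1], the rules may depend on $t$. Thus $M$ counts memory of the data, and the clock is free.

**Assumption 1.** Under $P$, the LLR has a density, its differential entropy $h$ is finite, and $E[e^{bL}]<\infty$ for some $b>0$.

A Gaussian mean shift is an example. Since $E[e^{-L}]\le1$, Assumption 1 makes both tails of $L$ exponential. In particular $\sigma^2:=\operatorname{Var}(L)\in(0,\infty)$, and for some $b_*>0$,
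$$\log E[e^{b(L-D)}]\le Cb^2,\qquad |b|\le b_*. \tag{1}$$

## III. PERFORMANCE TRADEOFFS UNDER FINITE-STATE QUANTIZATION

**Definition 1.** The pair $(R,\theta)$ is *$M$-achievable* if some $M$-state node and sequence of tests satisfy

(a) $H(S^t)\le tR$ for all $t$;

(b) $\alpha_t\to0$;

(c) $\liminf_t\frac1t\log\frac1{\beta_t}\ge\theta$.

Let $\theta_M(R)$ be the supremum of such $\theta$, and let $\delta_M(R):=D-\theta_M(R)$ be the gap. It lies in $[0,D]$ and is non-increasing in $R$.

Theorem 1 of [1] states that the best exponent of memoryless summing schemes is the upper concave envelope $\theta^*(R)$ of
$$\vartheta(R):=\sup\big\{E[f(L)]-\log E[e^{f(L)-L}]:\ f\text{ finitely valued},\ H(f(L))\le R\big\}.$$
To state our result, put
$$\lambda:=\log\frac1{RM^{4/3}},\qquad \delta_\circ:=\Big(\frac{9\sigma^4\lambda^2}{128M^2}\Big)^{1/3}.$$

**Theorem 1.** *(i) For all $M\ge1$ and $R>0$,*
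$$\theta^*(R)\le\theta_M(R)\le\theta^*(R+\log M).$$
*Under Assumption 1, the following also hold.*

*(ii) For all $M\ge1$ and $R>0$,*
$$\delta_M(R)\asymp\begin{cases}\dfrac1{M^2(e^{2R}-1)},&R\ge M^{-4/3},\\[2ex] \min\Big\{1,\Big(\dfrac{1+\lambda}{M}\Big)^{2/3}\Big\},&R<M^{-4/3}.\end{cases}$$

*(iii) As $R\to\infty$, uniformly in $M$,*
$$\delta_M(R)=(1+o(1))\frac{e^{2(h-R)}}{24M^2}.$$

*(iv) As $\lambda\to\infty$ and $\lambda/M\to0$,*
$$\delta_M(R)=(1+o(1))\,\delta_\circ .$$

*The upper bounds on the gap in (ii)–(iv) are attained by summing schemes.*

At high rates, then, a bit of memory is worth a bit of communication per sample. As the rate falls to $M^{-4/3}$, the gap grows like $1/R$. After that it grows only as a power of a logarithm.

Taking $M=1$ in (i) gives the curve of [1] for the larger class of schemes in Definition 1. Taking $M=1$ in (iii) gives $R=h-\frac12\log(24\delta)+o(1)$. This closes the 1.047-bit interval of [1]: the boundary lies $\frac12\log_2(\pi e/6)\approx0.25$ bits above the lower bound found there.

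### A. Reduction to the memoryless curve

Let $D_n:=D(P_{S^n}\|Q_{S^n})$. Data processing gives $D_n\ge(1-\alpha_n)\log(1/\beta_n)-\log2$. Hence, for each $\delta>\delta_M(R)$, some $M$-state node satisfies
$$H(S^n)\le nR,\qquad D_n\ge n(D-\delta)\qquad\text{for all large }n. \tag{2}$$
All our converses start from (2).

**Lemma 1.** *If $Y$ is a countably valued randomized function of $X$ and $H(Y)<\infty$, then $D(P_Y\|Q_Y)\le\theta^*(H(Y))$.*

*Proof:* Put $q(y)=E[e^{-L}1\{Y=y\}]\le Q_Y(y)$ and $V=\log(P_Y(Y)/q(Y))$. Then $E[e^{V-L}]=1$ and $E[e^{-V}]\le1$, so $V$ is integrable. Also $D(P_Y\|Q_Y)\le E[V]$.

Under $P$, represent $V$ as $f_\omega(L)$ with $\omega$ independent of $L$. For almost every $\omega$,
$$E[f_\omega(L)]-\log E[e^{f_\omega(L)-L}]\le\theta^*(H(f_\omega(L))).$$
Indeed, replacing all but finitely many values of $f_\omega$ by zero does not increase the entropy, and dominated convergence applies. Now average over $\omega$. By Jensen's inequality the left side averages to at least $E[V]$. The right side averages to at most $\theta^*(H(Y))$, since $\theta^*$ is concave and non-decreasing. ∎

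Apply Lemma 1 to $Y_t=(S_t,W_t)$ conditionally on $Y^{t-1}$. The chain rules and concavity give
$$D_n\le D(P_{Y^n}\|Q_{Y^n})\le n\theta^*(H(Y^n)/n)\le n\theta^*(R+\log M).$$
With (2) and the achievability result of [1], this proves (i). Assumption 1 is in force from here through Section V.

### B. Lattice scores

For $\Delta\in(0,1]$, clip $L_t$ to $[-1/\Delta,1/\Delta]$ and round it down to a multiple of $\Delta$. Call the result $V_t$. By the Riemann–Lebesgue lemma, the fractional part of $L/\Delta$ tends in law to a uniform variable as $\Delta\to0$. The clipping event contributes exponentially little to $E[e^{V-L}]$ and $E|V-L|$. Therefore
$$g(\Delta):=\log E[e^{V-L}]-E[V-L]=(1+o(1))\Delta^2/24. \tag{3}$$
Moreover, $|V|\le|L|+1$ and $\operatorname{Var}(V)\to\sigma^2$.

**Lemma 2.** *Suppose the $M$-state node of a summing scheme of rate $R$ satisfies $\sum_{\tau\le t}S_\tau\le\sum_{\tau\le t}V_\tau+A$ for a constant $A$ and all $t$, and*
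$$\liminf_t\frac1t\sum_{\tau\le t}E[S_\tau]\ge E[V]-\varepsilon .$$
*Then summing schemes give $\delta_M(R)\le\varepsilon+g(\Delta)$.*

*Proof:* Restart the node every $T$ steps, which preserves the rate constraint. By the law of large numbers, the threshold $t\eta$ gives $\alpha_t\to0$ for any $\eta<\frac1T\sum_{\tau\le T}E[S_\tau]$. A change of measure gives
$$\beta_t\le e^{-t\eta}E\big[e^{\sum_{\tau\le t}(S_\tau-L_\tau)}\big]\le e^{-t\eta+A\lceil t/T\rceil}E[e^{V-L}]^t .$$
Let $\eta$ approach its bound and let $T\to\infty$. ∎

We also need an entropy bound. For an integer variable $I$, comparison of $|I|$ with a geometric variable of the same mean gives
$$H(I)\le C_\zeta\,(E|I|)^{1-\zeta},\qquad 0<\zeta<1. \tag{4}$$

## IV. HIGH-RATE COMPRESSION REGIME

We now prove (iii). The construction is error feedback, as in sigma–delta modulation [19]. Let $A=M\Delta$. The state is $x_t\in\{0,\Delta,\dots,A-\Delta\}$, and
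$$S_t=A\lfloor(x_{t-1}+V_t)/A\rfloor,\qquad x_t=x_{t-1}+V_t-S_t .$$
The partial sums of $S_t$ and $V_t$ differ by at most $A$.

For an independent uniform $\omega\in[0,1)$, the variable $Y=S_t+A\omega$ has differential entropy $H(S_t)+\log A$. As $A\to0$, we have $Y-L_t\to0$ in mean square, uniformly in $t$ and $M$. The differential entropy of $Y$ equals $\frac12\log2\pi+\frac12E[Y^2]-D(P_Y\|\mathcal N(0,1))$. Lower semicontinuity of divergence thus gives $H(S_t)\le h-\log A+o(1)$, uniformly.

For fixed $\zeta>0$, the choice $A=e^{h-R+\zeta}$ therefore meets the rate constraint for large $R$. Lemma 2 with $\varepsilon=0$ and (3) give the upper bound in (iii) on letting $\zeta\to0$.

For the converse we use the Gish–Pierce theorem [15] in the form proved in [16], [17]. If $L$ has a density and $h$ and $H(\lfloor L\rfloor)$ are finite, then
$$\inf_{q:\,H(q(L))\le R}E[(q(L)-L)^2]=(1+o(1))\,e^{2(h-R)}/12. \tag{5}$$
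Since $\min_aE[\varphi(Z+a)]=\log E[e^Z]-E[Z]$, the quantity $D-\vartheta(R)$ is the infimum of $E[\varphi(Z)]$ over $Z=f(L)-L$ with $H(f(L))\le R$. For a lower bound, it suffices to consider $f$ with $E[\varphi(Z)]\le e^{2(h-R)}$.

Fix $\zeta>0$. Let $q(L)=f(L)$ if $|Z|\le\zeta$, and $q(L)=\zeta\lfloor L/\zeta\rfloor$ otherwise. Then
$$(q(L)-L)^2\le\min\{Z^2,\zeta^2\}\le2e^\zeta\varphi(Z).$$
Also, $q(L)$ is determined by $f(L)$ and $I=(2\lfloor L/\zeta\rfloor+1)1\{|Z|>\zeta\}$. Since $P(|Z|>\zeta)\to0$, we have $E|I|\to0$, and (4) gives $H(q(L))\le R+o(1)$. Applying (5) and letting $\zeta\to0$ yields
$$D-\vartheta(R)\ge(1-o(1))e^{2(h-R)}/24 .$$

This bound passes to the convex envelope. Indeed, $a(R)=(1-\zeta)e^{2(h-R)}/24$ lies below $D-\vartheta$ on some $[R_0,\infty)$. Its tangent at $R$ has intercept $(1+2R)a(R)$, which is below $a(R_0)$ for large $R$. That tangent then lies below $D-\vartheta$ everywhere, so $D-\theta^*(R)\ge a(R)$.

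Part (i) now gives the lower bound in (iii). By monotonicity it also gives
$$\delta_M(R)\ge c\,e^{-2R}/M^2\qquad\text{for all }M,R. \tag{6}$$

## V. LOW-RATE COMPRESSION REGIME

### A. Accumulators with scheduled reports

The node accumulates the shortfall of $V_t$ from a reference sequence and reports when the accumulator nears a boundary. The two-sided version below resembles level-triggered sampling [13], and the one-sided version is a quantized form of Page's CUSUM [20]. Reports at arbitrary times would spend entropy on their timing. To avoid this, we make the boundaries tighter at times divisible by high powers of two.

Let $k=2^J$, $\Delta\le1$, $A=M\Delta\ge14\sqrt k$ and $0\le\varepsilon\le1/\sqrt k$. Choose deterministic $v_t\in\Delta\mathbb Z$ with
$$\sum_{\tau\le t}v_\tau=\Delta\lfloor t(E[V]-\varepsilon)/\Delta\rfloor.$$
The *level* of $t$ is the largest $j\le J$ such that $2^j$ divides $t$. For $0\le j\le J$, put
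$$a_j=\sum_{0\le i<j}(2^ik)^{1/4}\le6\sqrt k,\qquad B=\Delta\lceil\sqrt k/\Delta\rceil\le2\sqrt k.$$
The two versions are:

- *two-sided:* $\mathcal A_j=[a_j,A-a_j)$ and $\tilde x_t=x_{t-1}+v_t-V_t$, with $x_0\in\mathcal A_J\cap\Delta\mathbb Z$;
- *one-sided:* $\mathcal A_j=[0,A-a_j)$ and $\tilde x_t=(x_{t-1}+v_t-V_t)_+$, with $x_0=0$.

At a time of level $j$, set $I_t=0$ if $\tilde x_t\in\mathcal A_j$. Otherwise let $I_t$ be the integer of least modulus with $\tilde x_t-BI_t\in\mathcal A_J$. Then set
$$x_t=\tilde x_t-BI_t,\qquad S_t=v_t-BI_t .$$
The state $x_t$ takes at most $M$ values. We have $S_t\le V_t+x_t-x_{t-1}$, with equality in the two-sided version, so the pathwise condition of Lemma 2 holds.

**Lemma 3.** *Suppose $P(I_t\ne0)\le\varpi\le1$ for all $t$. For $0<\zeta\le\frac12$ and all $t$,*
$$\frac1t\sum_{\tau\le t}\big(H(S_\tau)+E|I_\tau|\big)\le C_\zeta\,\varpi^{1-2\zeta}/k .$$

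*Proof:* See Appendix A. ∎

First take the two-sided version with $\varepsilon=0$ and $A=14\sqrt k$. For $R\le R_1$, Lemma 3 allows $k\le C_{R_1}/R$. If $\Delta=A/M$ is below a small constant, Lemma 2 bounds the gap by $C\Delta^2$. Otherwise the trivial bound $D$ does so. Thus
$$\delta_M(R)\le C_{R_1}/(RM^2),\qquad R\le R_1. \tag{7}$$

Next take the one-sided version in the regime of (iv). Fix $\zeta\in(0,\frac14)$ and set
$$\delta=(1+4\zeta)\delta_\circ,\qquad \varepsilon=2\delta/3,\qquad \Delta=\sqrt{8\delta}.$$
Let $k$ be the largest power of two not exceeding $\varepsilon^{-2}$. Then
$$2\varepsilon A/\sigma^2=(1+4\zeta)^{3/2}\lambda\ge(1+6\zeta)\lambda,$$
and in particular $A/\sqrt k\to\infty$.

A second-order expansion provides $\gamma=(1-o(1))2\varepsilon/\sigma^2$ with $E[e^{\gamma(E[V]-\varepsilon-V)}]\le1$. Since all $I_\tau\ge0$, a report at time $t$ requires
$$\max_{\tau<t}\sum_{i=\tau+1}^t(E[V]-\varepsilon-V_i)\ge A-7\sqrt k .$$
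The maximal inequality for nonnegative supermartingales lets us take
$$\varpi=e^{-\gamma(A-7\sqrt k)}\le e^{-(1+6\zeta-o(1))\lambda}.$$
As $(1-2\zeta)(1+6\zeta)>1+\zeta$, Lemma 3 eventually bounds the rate by
$$C_\zeta\lambda^{4/3}M^{-4/3}e^{-(1+\zeta)\lambda}\le M^{-4/3}e^{-\lambda}=R.$$
It also bounds the time average of $B\,E[I_t]$ by $o(\varepsilon)$. Lemma 2 gives
$$\delta_M(R)\le(1+o(1))(\varepsilon+\Delta^2/24)=(1+o(1))\delta.$$
Letting $\zeta\to0$ proves the upper bound in (iv).

### B. Conditioning on the messages

Take a node satisfying (2), and fix a message sequence $y=s^n$ of positive probability. Let $K_t(w'|w,x)$ be the probability of sending $s_t$ and moving to $w'$, given the state $w$, the observation $x$ and the past messages $s^{t-1}$. Starting from $p_n=q_n=1$, define
$$p_{t-1}(w)=\sum_{w'}E[K_t(w'|w,X)]\,p_t(w'),\qquad q_{t-1}(w)=\sum_{w'}E[e^{-L}K_t(w'|w,X)]\,q_t(w').$$
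Then $p_0(W_0)=P(S^n=y)$ and $q_0(W_0)\le Q(S^n=y)$. Call $w$ *live* at time $t$ if $p_t(w)>0$, which is equivalent to $q_t(w)>0$. Its *position* is $u_t(w)=\log(q_t(w)/p_t(w))$.

The *conditioned chain* is the Doob transform that moves from a live state $w$ to $(X_t,W_t)=(x,w')$ with law
$$P(dx)\,K_t(w'|w,x)\,p_t(w')/p_{t-1}(w).$$
We write $\tilde P,\tilde E$ for its law. Started from $W_0$, it describes the node under $P$ given $S^n=y$. It can also be started from any live state at any time.

Put $U_t=u_t(W_t)$ and $Z_t=U_t-U_{t-1}-L_t$. The recursion for $q$ gives $\tilde E[e^{Z_t}|W_{t-1}]=1$. Define the following functions of $W_{t-1}$:
$$\begin{aligned}\ell_t&=\tilde E[\varphi(Z_t)|W_{t-1}]=-\tilde E[Z_t|W_{t-1}],\\ c_t&=\tilde E\big[\log\big(p_t(W_t)/p_{t-1}(W_{t-1})\big)\big|W_{t-1}\big],\\ d_t&=\big|\tilde E[U_t-U_{t-1}|W_{t-1}]-D\big|.\end{aligned}$$
Here $c_t$ is the divergence of the conditioned step from the unconditioned one. By Pinsker's inequality, the conditional law of $L_t$ is within $\sqrt{c_t/2}$ of the law of $L$ in total variation. By (1) and the Donsker–Varadhan inequality,
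$$|\tilde E[L_t|W_{t-1}]-D|\le c_t/b+Cb,\qquad0<b\le b_*. \tag{8}$$
If bars denote any common average, optimizing over $b$ gives
$$\bar d\le\bar\ell+C(\sqrt{\bar c}+\bar c). \tag{9}$$

Finally, $U_n=0$. Telescoping, and averaging over $y$ under $P$, we get from (2)
$$E\sum_tc_t=H(S^n)\le nR,\qquad E\sum_t\ell_t=nD+E[U_0]\le n\delta. \tag{10}$$
Thus $U_t$ closely follows a random walk, although it has at most $M$ possible values at each time. The next two lemmas quantify this conflict.

**Lemma 4.** *There is $c>0$ such that $\delta_M(R)\ge c\min\{1/(RM^2),M^{-2/3}\}$ for all $M$ and all $0<R\le c$.*

*Proof:* See Appendix B. ∎

**Lemma 5.** *If $\lambda\to\infty$ and $\lambda/M\to0$, then $\delta_M(R)\ge(1-o(1))\delta_\circ$.*

*Proof:* See Appendix C. ∎

Lemma 5 completes the proof of (iv).

### C. The gap at all rates

We can now prove (ii). Suppose $R\ge M^{-4/3}$. The upper bound follows from (iii) for large $R$ and from (7) otherwise. The lower bound follows from Lemma 4 for $R\le c$ and from (6) otherwise.

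Suppose instead that $\lambda>0$. By (iv), there is $\lambda_0\ge1$ such that $\delta_M(R)\asymp(\lambda/M)^{2/3}$ whenever $\lambda_0\le\lambda\le M/\lambda_0$. Monotonicity in $R$ covers the remaining cases.

- If $M<\lambda_0^2$, the gap lies between $\delta_M(1)\ge c$ and $D$.
- If $M\ge\lambda_0^2$ and $\lambda<\lambda_0$, it lies between its values at $\lambda=0$ and $\lambda=\lambda_0$. Both have order $M^{-2/3}$.
- If $M\ge\lambda_0^2$ and $\lambda>M/\lambda_0$, it lies between its value at $\lambda=M/\lambda_0$ and $D$. Both have order one.

This completes the proof of Theorem 1.

## VI. MULTIPLE-NODE CASE

Consider $m$ nodes whose data are independent under each hypothesis. Node $i$ has $M_i$ states and rate $R_i$. It uses private randomness and may consult only its own past messages. The best exponent of the network is then
$$\sum_{i=1}^m\theta^{(i)}_{M_i}(R_i).$$
To achieve it, the center accepts $\mathcal H_0$ only if all $m$ individual tests do. The type-I errors at most add, and the type-II errors multiply.

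For the converse, the divergence of the messages is $\sum_iD_n^{(i)}$. Each $D_n^{(i)}/n$ is at most $\theta^{(i)}_{M_i}(R_i)$, because node $i$ could restart every $n$ steps and the center could apply Stein's lemma to the blocks. Hence the network's gap is the sum of the individual gaps, and Theorem 1(ii)–(iv) applies to each node that satisfies Assumption 1.

## VII. CONCLUSION AND DISCUSSION

Under Assumption 1, we have found the order of the gap to Stein's exponent for every rate and memory size, and its leading constant in two regimes. To reach a small gap $\delta$, a node needs on the order of $\delta^{-1/2}$ states at a fixed rate, and $\delta^{-3/2}$ states at rate $\delta^2$. In the regime of (iv), the quantized CUSUM is asymptotically optimal. It spends one third of the gap on rounding and two thirds on the drift that keeps it silent.

We have not determined the leading constant at a fixed rate as $M\to\infty$, or near $R=M^{-4/3}$. Our low-rate constructions use the clock, so the tradeoff for time-invariant nodes also remains open. Discrete LLRs need a separate treatment, since a lattice-valued LLR can be accumulated without rounding.

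## APPENDIX A: PROOF OF LEMMA 3

Let $t$ have level $j$, and put
$$F=\max_{t-2^j\le\tau<t}\Big|\sum_{i=\tau+1}^t(v_i-V_i)\Big| .$$
The means of these sums are at most $1+2^j\varepsilon\le2\cdot2^{j/2}$ in modulus. Since $|V|\le|L|+1$, the Doob and Marcinkiewicz–Zygmund inequalities give $\|F\|_p\le C_p2^{j/2}$ for every $p\ge2$.

Let $\tau$ be the last time in $[t-2^j,t)$ at which $\tau=t-2^j$, or $I_\tau\neq0$, or, in the one-sided version, $x_\tau=0$. The time $t-2^j$ is zero or has level at least $\min\{j+1,J\}$. Hence
$$x_\tau\in\mathcal A_{\min\{j+1,J\}},\qquad|\tilde x_t-x_\tau|\le F.$$
It follows that $|I_t|\le1+(a_J+F)/B\le7+F/\sqrt k$.

If $j<J$, then $I_t\ne0$ also forces $F\ge a_{j+1}-a_j=(2^jk)^{1/4}$, and so $|I_t|\le8\big(F/(2^jk)^{1/4}\big)^{16}$. For all $j\le J$ we therefore have $\|I_t\|_p\le C_p(2^j/k)^4$.

Hölder's inequality gives $E|I_t|\le C_\zeta\varpi^{1-\zeta}(2^j/k)^4$. By (4),
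$$H(S_t)+E|I_t|\le C_\zeta\varpi^{1-2\zeta}(2^j/k)^2 .$$
At most a fraction $2^{-j}$ of any initial segment of times has level $j$, and $\sum_{j\le J}2^{-j}(2^j/k)^2\le2/k$. ∎

## APPENDIX B: PROOF OF LEMMA 4

Choose $K$ with $P(|L|>K)\le1/10$. Choose $m_0>0$ such that every set of Lebesgue measure less than $m_0$ contains $L$ with probability less than $7/10$.

Let $\delta>\delta_M(R)$ and $r=\sqrt{120\delta}$. We may assume $R\le1/200$ and $r\le\min\{1,m_0/8\}$, since the lemma is immediate when the gap exceeds a constant.

Call a live state at time $t-1$ *good* if $c_t\le1/50$ and $\ell_t\le4\delta$. Let $\gamma_t(y)=\tilde P(W_{t-1}\text{ is good})$. By (10) and Markov's inequality, the average of $\gamma_t(y)$ over $t$ and $y$ is at least $1/2$.

From a good state, the law of $L_t$ is within $1/10$ of that of $L$ in total variation. Also $|Z_t|\le r$ with probability at least $9/10$, because $\varphi(z)\ge r^2/3$ for $|z|\ge r$. These facts have two consequences.

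*Good positions occupy few intervals.* If $w$ is good, then with probability at least $7/10$ the variable $L$ lies in $[-K,K]$ and within $r$ of some $u_t(w')-u_{t-1}(w)$. So at least $m_0/(2r)$ live states at time $t$ have positions within $K+1$ of $u_{t-1}(w)$. Any family of good positions with mutual distances exceeding $2K+2$ thus has at most $2rM/m_0$ members. Taking a maximal family, we cover the good positions by at most $CM\sqrt\delta$ intervals of length $a:=m_0/80$.

*A step from a good state spreads out.* For every $z$, the conditional probability of $|U_t-z|\le m_0/4$ is at most $1/10+1/10+7/10$. Hence $\tilde E[\,|U_t-z|\mid W_{t-1}]\ge2a$.

Now run two independent copies of the conditioned chain for the same $y$, marking the second with primes. Let $\mathcal E_t$ be the event that both states at time $t-1$ are good and $|U_{t-1}-U'_{t-1}|\le a$. The first consequence and Cauchy–Schwarz give
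$$\tilde P(\mathcal E_t)\ge\gamma_t(y)^2/(CM\sqrt\delta).$$
Using the second consequence on $\mathcal E_t$ and Jensen's inequality elsewhere,
$$\tilde E|U_t-U_t'|-\tilde E|U_{t-1}-U'_{t-1}|\ge a\tilde P(\mathcal E_t)-2\tilde E[d_t].$$
The left side sums to zero over $t$, since $U_0=U_0'$ and $U_n=U_n'=0$. Averaging over $t$ and $y$, and using (9) and (10), we obtain
$$\frac{c}{M\sqrt\delta}\le\sqrt R+\delta .$$
Thus $\delta\ge c\min\{1/(RM^2),M^{-2/3}\}$. Let $\delta$ decrease to $\delta_M(R)$. ∎

## APPENDIX C: PROOF OF LEMMA 5

Appendix B counts only the states that are typically visited. To obtain the factor $\lambda$, we start the conditioned chain from a family of extremal states, and show that different parts of the family need disjoint sets of states.

Fix $\zeta\in(0,\frac14)$. Let $\xi$ be the difference of two independent copies of $L$. Choose $B$ with $P(|\xi|>B)>0$ such that $\xi_B=\min\{|\xi|,B\}$ satisfies $E[\xi_B^2]\ge2(1-\zeta)\sigma^2$. Put $\kappa=B/\zeta$, and divide the line into *cells* $\mathcal C_i=[i\kappa,(i+1)\kappa)$.

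Prokhorov's theorem [21] states that standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. Hence there is $r_0\ge1$ such that, under $P$ and for all $r\ge r_0$:

- **(P1)** a shift of size at most $\kappa$ changes the density of $L_1+\dots+L_r$ by at most $\zeta$ in $L^1$;
- **(P2)** $L_1+\dots+L_r-rD$ exceeds $\kappa+2$ with probability at least $1/3$, and so does its negative.

Put $k=\lceil r_0/\zeta\rceil$. These constants stay fixed as $\lambda\to\infty$ and $\lambda/M\to0$. In this limit $\delta_\circ\to0$ and $M^{-2/3}=o(\delta_\circ)$. All $o(\cdot)$ terms are uniform over the node, $y$, the block and the index $j$ below. Terms $O(\zeta)$ have absolute constants and absorb $o(1)$.

**1) A potential.** Let $\delta>\delta_M(R)$, and take $n$ in (2) to be a multiple of $k$. For $b>0$ define
$$\Phi_t(b)=\max_{w\text{ live}}\{b^{-1}\log p_t(w)-u_t(w)\}.$$
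For a block $[t,t+k]$, put $\Gamma(b)=kD+\Phi_{t+k}(b)-\Phi_t(b)$. We have $\Phi_n=0$ and $\Phi_0(b)\ge b^{-1}\log P(S^n=y)-u_0(W_0)$. By (10),
$$\text{the average of }\Gamma(b)\text{ over the }n/k\text{ blocks and }y\text{ is at most }k(\delta+R/b). \tag{11}$$

Let $J=\lfloor\lambda/\zeta\rfloor$ and $b_j=RM^{2/3}(1+\zeta)^j$ for $0\le j\le J$. On $[b_0,b_J]$, both $b$ and $R/b$ are at most $M^{-2/3}=o(\delta_\circ)$.

**2) Allocation of the states.** Fix $y$ and a block, and renumber its times $0,\dots,k$. Let $z_j$ be the position of a maximizer in $\Phi_k(b_j)$. Comparison with this maximizer gives, for every live $w$ and every $b>0$,
$$b\Phi_k(b)-\log p_k(w)+bu_k(w)\ge(b-b_j)(u_k(w)-z_j). \tag{12}$$
Taking $b=b_{j+1}$ and its maximizer shows that $z_{j+1}\le z_j$. The intervals $\mathcal Z_j=(z_{j+1},z_j)$, $0\le j<J$, are therefore disjoint.

Let $N_{r,j}$ count the live states at time $r$ with $u_r(w)+(k-r)D\in\mathcal Z_j$. Then $\sum_jN_{r,j}\le M$. Put $\mu=2\delta_\circ\lambda/(3\zeta M)$. We claim that, for $b$ uniform on $[b_j,b_{j+1}]$,
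$$E_b[\Gamma(b)]+\mu\sum_{r=1}^kN_{r,j}\ge\big(\tfrac53-O(\zeta)\big)k\delta_\circ. \tag{13}$$

The claim implies the lemma. Averaged over $j$, the second term of (13) is at most $\mu kM/J=(\frac23+o(1))k\delta_\circ$. Then (11) gives $\delta\ge(1-O(\zeta))\delta_\circ$, and $\zeta$ is arbitrary. It remains to prove (13), for which we may assume $E_b[\Gamma(b)]\le2k\delta_\circ$.

**3) Decomposition.** Write $b=b_j(1+\zeta-\zeta\omega)$ with $\omega$ uniform on $[0,1]$. Start the conditioned chain at the maximizer in $\Phi_0(b)$, breaking ties by a fixed order. From now on $\tilde P$ includes the choice of $b$. Define the slack
$$\Psi=\Phi_k(b)-b^{-1}\log p_k(W_k)+U_k\ge0 .$$
Telescoping, and applying (8) with $2b$ in place of $b$,
$$\begin{aligned}E_b[\Gamma(b)]&=\tilde E[\Psi]+\sum_{r=1}^k\tilde E[\ell_r+c_r/b-(L_r-D)]\\&\ge\tilde E[\Psi]+\sum_{r=1}^k\tilde E[\ell_r+c_r/(2b)]-o(\delta_\circ).\end{aligned} \tag{14}$$
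Thus $\tilde E[\Psi]$ and $\tilde E[\ell_r]$ are eventually at most $3k\delta_\circ$, and $\tilde E[c_r]=o(\delta_\circ^2)$. By (9),
$$\tilde E[d_r]\le\tilde E[\ell_r]+o(\delta_\circ). \tag{15}$$
We also obtain two facts, the second from the chain rule and Pinsker's inequality:

- **(F1)** each $Z_r$ tends to zero in probability;
- **(F2)** up to $o(1)$ in total variation, $L_{r+1},\dots,L_k$ are i.i.d. copies of $L$, independent of $b$ and of the history up to time $r$.

**4) Localization.** Let $r_0\le r\le k-r_0$. Call $\mathcal C_i$ *inner* at time $r$ if $\mathcal C_i+(k-r)D\subset\mathcal Z_j$. We show that $U_r$ lies in an inner cell with probability $1-o(1)$.

Let $\mathcal E$ be the event that $U_k\ge z_j+1$ or $U_k\le z_{j+1}-1$. By (12) for $j$ and $j+1$, on $\mathcal E$ we have
$$\Psi\ge\frac\zeta{1+\zeta}\min\{\omega,1-\omega\}.$$
Since $\tilde E[\Psi]\to0$, it follows that $\tilde P(\mathcal E)=o(1)$.

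If the cell of $U_r$ is not inner, then $U_r+(k-r)D$ is at least $z_j-\kappa$ or at most $z_{j+1}+\kappa$. By (P2), (F1) and (F2),
$$\tilde P(\mathcal E)\ge\tfrac13\tilde P(\text{the cell of }U_r\text{ is not inner})-o(1),$$
which proves the assertion.

Call a state at time $r$ *good* if $c_{r+1}+\ell_{r+1}\le\sqrt{\delta_\circ}$. Put $\pi_{r,i}=\tilde P(W_r\text{ is good},\,U_r\in\mathcal C_i)$ for inner cells, and $\pi_{r,i}=0$ otherwise. By the assertion and Markov's inequality, $\sum_i\pi_{r,i}=1-o(1)$.

**5) Spreading creates slack.** Let $G_r=\tilde E|U_r-U_r'|$, where the independent copy uses its own draw of $b$. For any uniform variable $\omega$ on $[0,1]$ and any bounded $U$ with distribution function $F$,
$$\operatorname{Cov}(\omega,U)=\int\operatorname{Cov}(\omega,1\{U>x\})\,dx\le\tfrac12\int F(1-F)\,dx=\tfrac14E|U-U'|.$$
Equality holds when $\omega$ is the rank of $U$, randomized at atoms so as to be uniform.

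Let $\hat\omega$ be this rank for $U_k$, and put $\hat b=b_j(1+\zeta-\zeta\hat\omega)$. Since $\hat b$ and $b$ have the same law,
$$\tilde E[b\Phi_k(b)]=\tilde E[\hat b\Phi_k(\hat b)]\ge\tilde E[\log p_k(W_k)-\hat bU_k].$$
Hence
$$\tilde E[b\Psi]\ge\tilde E[(b-\hat b)U_k]=\zeta b_j\big(\operatorname{Cov}(\hat\omega,U_k)-\operatorname{Cov}(\omega,U_k)\big).$$
Conditioning each increment on the past gives $\operatorname{Cov}(\omega,U_k-U_0)\le\frac12\sum_r\tilde E[d_r]$. Therefore
$$(1+\zeta)\tilde E[\Psi]\ge\zeta\Big(\frac{G_k-G_0}4-\frac12\sum_{r=1}^k\tilde E[d_r]\Big). \tag{16}$$

**6) Concentration causes spreading.** Put $x=U_r-U'_r$, and let $\tilde\xi$ be its next increment. We use the identity behind Tanaka's formula, with $\operatorname{sgn}0=1$:
$$|x+\tilde\xi|=|x|+\operatorname{sgn}(x)\tilde\xi+2\big(-\operatorname{sgn}(x)\tilde\xi-|x|\big)_+ .$$
The middle term has mean at least $-2\tilde E[d_{r+1}]$, and the last term is nonnegative.

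If both states are good, the conditional distribution functions of $\pm\tilde\xi$ are uniformly within $o(1)$ of that of $\xi$, which is continuous and symmetric. Since $P(|\xi|>B)>0$, the conditional mean of the last term is then at least
$$(1-o(1))\int_{\min\{|x|,B\}}^BP(|\xi|>z)\,dz=(1-o(1))E[(\xi_B-|x|)_+].$$
For a measure $\nu$ of mass $\pi$ on one cell and $0\le a\le B$, Cauchy–Schwarz gives
$$\iint(a-|u-u'|)_+\,\nu(du)\nu(du')=\int\nu([z,z+a])^2dz\ge\frac{a^2\pi^2}{\kappa+B}.$$
Take $a=\xi_B$ and sum over cells. For $r_0\le r\le k-r_0$, we get
$$G_{r+1}-G_r\ge(1-O(\zeta))\frac{2\sigma^2}\kappa\sum_i\pi_{r,i}^2-2\tilde E[d_{r+1}].$$
For the other $r$, the same inequality holds without the first term on the right. Combining this with (14)–(16),
$$E_b[\Gamma(b)]\ge(1-O(\zeta))\sum_{r=r_0}^{k-r_0}\Big(\frac{\zeta\sigma^2}{2\kappa}\sum_i\pi_{r,i}^2+\tilde E[\ell_r]\Big)-o(\delta_\circ). \tag{17}$$

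**7) Rounding loss.** Fix $r$ in this range, write $\pi_i=\pi_{r,i}$, and put $T=U_{r-1}+L_r$.

The law of $T$ is within $o(1)$, in total variation, of that of $U_0$ plus $r$ independent copies of $L$. To see this, first replace $L_r$ by an independent copy, using (F2). Then remove the shift $Z_1+\dots+Z_{r-1}$, using (F1) and the continuity of translation in $L^1$. Finally, apply (F2) to $L_1,\dots,L_{r-1}$.

By (P1), the resulting density differs from its cellwise average by at most $2\zeta$ in $L^1$. By (F1), $U_r=T+Z_r$ therefore lies in the same cell as $T$ with probability $1-O(\zeta)$. Together with Step 4, this shows that the density of $T$ is within $O(\zeta)$ in $L^1$ of $\sum_i\pi_i1_{\mathcal C_i}/\kappa$.

Let $\rho(x)$ be the distance from $x$ to the live positions at time $r$, so that $|Z_r|\ge\rho(T)$. Let $n_i$ count the live states with position in $\mathcal C_i$, and put $\Delta_i=\kappa/(n_i+1)$. The fraction of $\mathcal C_i$ on which $\rho\le z$ is at most $2z/\Delta_i$. The average of $\min\{\rho^2,10\delta_\circ\}$ over $\mathcal C_i$ is thus at least
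$$\int_0^{\sqrt{10\delta_\circ}}2z(1-2z/\Delta_i)_+\,dz\ge\tfrac13\min\{\Delta_i^2/4,\,10\delta_\circ\}.$$
Since $\varphi(Z_r)\ge(\frac12-o(1))\min\{\rho(T)^2,10\delta_\circ\}$,
$$\tilde E[\ell_r]\ge\sum_i\pi_i\min\{\Delta_i^2/24,\ 5\delta_\circ/3\}-O(\zeta)\delta_\circ. \tag{18}$$

**8) Balancing the three costs.** For each cell with $\pi_i>0$,
$$\frac{\zeta\sigma^2\pi_i}{2\kappa}+\min\Big\{\frac{\Delta_i^2}{24},\frac{5\delta_\circ}3\Big\}+\frac{\mu n_i}{\pi_i}\ge\big(\tfrac53-o(1)\big)\delta_\circ. \tag{19}$$
This is immediate if $\Delta_i^2\ge40\delta_\circ$. Otherwise $n_i\Delta_i=\kappa-\Delta_i=(1-o(1))\kappa$. Split the first and third terms into halves. The arithmetic–geometric mean inequality bounds the left side below by
$$5\Big[\Big(\frac{\zeta\sigma^2\pi_i}{4\kappa}\Big)^2\frac{\Delta_i^2}{24}\Big(\frac{\mu n_i}{2\pi_i}\Big)^2\Big]^{1/5}=(5-o(1))\Big(\frac{\zeta^2\sigma^4\mu^2}{1536}\Big)^{1/5}.$$
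The definitions of $\mu$ and $\delta_\circ$ give $\zeta^2\sigma^4\mu^2/1536=(\delta_\circ/3)^5$, which proves (19).

Multiply (19) by $\pi_i$ and sum over $i$. Cells with $\pi_i>0$ are inner, so their counts $n_i$ add up to at most $N_{r,j}$. By (18),
$$\frac{\zeta\sigma^2}{2\kappa}\sum_i\pi_{r,i}^2+\tilde E[\ell_r]+\mu N_{r,j}\ge\big(\tfrac53-O(\zeta)\big)\delta_\circ .$$
The sum in (17) has at least $(1-2\zeta)k$ terms. This proves (13), and with it the lemma. ∎
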